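# Learning Regular $k$-Safety Hyperproperties in Polynomial Time over Every Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular $k$-safety hyperproperty is specified by a finite automaton that reads $k$ traces in parallel and recognizes violations. Finkbeiner, Haas and Torfah showed that each such hyperproperty has a canonical automaton, which can be learned from membership and equivalence queries. The transition table of this automaton and the running time of their learner are exponential in $k$, even when the number $n$ of states is constant.

We remove the exponential dependence on $k$. For an alphabet of $s$ letters, we give a compact canonical representation and learn it in time $\min\{\binom{k+s-1}{k},4^s\}\cdot\mathrm{poly}(n,k,s,m)$, where $k$ is the unknown minimal arity and $m$ is the length of the longest counterexample. Conjectures are submitted in compact form. As in the earlier work, the bad prefixes returned by the teacher contain at most $k$ traces, but they need no longer have minimal length. The running time is polynomial for every fixed alphabet, and no deterministic learner achieves a base smaller than $4$. The main tool is a gap theorem: either $n>2^{(k-s)/6}$, or acceptance depends only on the set of letters at each position.

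**Index Terms:** Hyperproperties, automata learning, canonical forms, symmetry.

## I. Introduction

Information-flow policies constrain several executions of a system at once. They are therefore hyperproperties [1], that is, properties of sets of traces. Many of them are *$k$-safety* hyperproperties, for which finite prefixes of $k$ traces suffice to expose any violation.

Finkbeiner, Haas and Torfah [2] gave the regular $k$-safety hyperproperties a canonical representation: the minimal deterministic automaton that accepts all $k$-tuples of equally long words forming a bad prefix, for the least possible $k$. They also extended Angluin's algorithm $L^*$ [3] to an algorithm $L^*_{\mathit{Hyper}}$ that learns this automaton. Its running time is polynomial in the number $n$ of states and in the counterexample length $m$, but exponential in $k$. The teacher must return counterexamples of minimal length and of arity at most $k$. The later learners for finite-word hyperlanguages [4] also keep a table over all $k$-tuples of letters, and they assume counterexamples of minimal size.

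The exponential cost would be harmless if a large arity always required many states. It does not. Over the alphabet $\{0,1,2\}$, consider the automaton that waits as long as one of its $k$ traces shows the letter $1$, and reports a violation if one of them shows a $2$ while it is waiting. This is a canonical automaton with three states whose arity cannot be reduced (Example 1). Its table has $3^{k+1}$ entries, and the permutation-completeness check of $L^*_{\mathit{Hyper}}$ runs through $k^k$ maps.

The automaton in this example looks only at the set of letters at each position. We call such behavior *columnwise*, and we prove that it is the only way to combine a large arity with few states. Over $s$ letters, every canonical automaton with $k\ge s+6\log_2 n$ is columnwise (Theorem 1). For smaller $k$, it is enough to store the transitions on sorted tuples and the effect of exchanging two neighboring traces. Together, the two cases yield a compact canonical representation. For a fixed alphabet, its table has $n\cdot\mathrm{polylog}(n)$ entries, however large $k$ is (Theorem 2).

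Our main result is that this representation can be learned in time
$$\min\Big\{\tbinom{k+s-1}{k},\,4^s\Big\}\cdot \mathrm{poly}(n,k,s,m)$$
without knowledge of $n$ or $k$ (Theorem 4). The learner asks the same kinds of queries as $L^*_{\mathit{Hyper}}$, with its conjectures written in compact form. It keeps the assumption that returned bad prefixes have at most $k$ traces and drops the assumption of minimal length. For a fixed alphabet, it needs $n^2\,\mathrm{polylog}(n)+O(n\log m)$ membership queries and at most $n+k$ equivalence queries. If the teacher reports violations as ultimately periodic traces, the bound on the number of traces can be dropped too, and the time remains $4^s$ times a polynomial (Theorem 5). Finally, deterministic learners need the factor $\binom{k+s-1}{k}$ whenever $k\le s$, so the base $4$ is optimal (Theorem 6).

Section II fixes the definitions and the query model. Section III proves the gap theorem and introduces compact automata. Section IV develops the learner, and Section V adapts it to ultimately periodic counterexamples. Section VI contains the lower bounds.

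## II. Background

### A. Notations

Throughout, $\Sigma$ is a linearly ordered alphabet with $s\ge2$ letters, $[j]=\{1,\dots,j\}$, and logarithms are binary.

We view a word $w\in(\Sigma^j)^*$ as a matrix and call $j$ its *arity*. Its *rows* are words $w_1,\dots,w_j$ over $\Sigma$, and its *columns* are elements of $\Sigma^j$. The word $w$ is a *representation* of the set $\mathrm{unzip}(w)=\{w_1,\dots,w_j\}$. *Padding* raises the arity by repeating the last row, and leaves this set unchanged.

For a map $\rho:[j]\to[j]$, the word $w^\rho$ has the rows $w_{\rho(1)},\dots,w_{\rho(j)}$. Thus $(w^\rho)^{\rho'}=w^{\rho\rho'}$, where $\rho\rho'=\rho\circ\rho'$. Let $\tau_i$ be the transposition of $i$ and $i+1$. Let $\sigma$ map $2$ to $1$ and fix all other indices; for $j=1$ it is the identity. We use two standard facts.

- The group $\mathrm{Sym}(j)$ is presented by the generators $\tau_1,\dots,\tau_{j-1}$ and the *Coxeter relators* $\tau_i^2$, $(\tau_i\tau_{i+1})^3$, and $(\tau_i\tau_l)^2$ for $|i-l|\ge2$ [5].
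- Every map $[j]\to[j]$ is a product of permutations and copies of $\sigma$ [6].

### B. Hyperproperties

A *hyperproperty* $\mathbf S$ is a set of subsets of $\Sigma^\omega$. For $U\subseteq\Sigma^*$ and $T\subseteq\Sigma^\omega$, write $U\le T$ if every word in $U$ is a prefix of a trace in $T$. A finite set $U$ is a *bad prefix*, or simply *bad*, if no $T$ with $U\le T$ belongs to $\mathbf S$. Define
$$L_j(\mathbf S)=\{w\in(\Sigma^j)^*\mid \mathrm{unzip}(w)\text{ is bad}\}.$$
This language is *set-invariant*: membership of $w$ depends only on $\mathrm{unzip}(w)$.

### C. Bad-prefix automata

All our automata are complete deterministic finite automata (DFAs). A DFA $\mathcal A$ over $\Sigma^j$ defines the hyperproperty
$$[\![\mathcal A]\!]=\{T\subseteq\Sigma^\omega\mid \text{no } w\in L(\mathcal A)\text{ satisfies }\mathrm{unzip}(w)\le T\}.$$
Every set outside $[\![\mathcal A]\!]$ has a subset of at most $j$ traces that is also outside $[\![\mathcal A]\!]$.

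If $[\![\mathcal A]\!]=\mathbf S$, then $\mathcal A$ is a *bad-prefix automaton* for $\mathbf S$, and $L(\mathcal A)\subseteq L_j(\mathbf S)$. We then call $\mathbf S$ *regular*. Its *minimal arity* $k$ is the least $j\ge1$ for which it has a bad-prefix automaton.

By [2, Sec. III], the language $L_k(\mathbf S)$ is regular, and its minimal DFA is a bad-prefix automaton for $\mathbf S$. We call this DFA the *canonical automaton* and denote its number of states by $n$. In the terminology of [2], it is the minimal deterministic tight permutation-complete bad-prefix automaton.

**Lemma 1.** *Every language $L=L_j(\mathbf S)$ has the following properties.*

- *(P1) If $w\in L$, then $wa\in L$ for every column $a$.*
- *(P2) If $wa\in L$ for every column $a$, then $w\in L$.*
- *(P3) If $w^\sigma\in L$, then $w\in L$.*

*Conversely, if $L(\mathcal A)$ is closed under permutations of the rows and satisfies (P1)–(P3), then $L(\mathcal A)=L_j([\![\mathcal A]\!])$.*

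*Proof.* Extending words and adding words both preserve badness, which gives (P1) and (P3). If $\mathrm{unzip}(w)\le T$, then $\mathrm{unzip}(wa)\le T$ for some column $a$, which gives (P2).

For the converse, note first that $v^\rho\in L(\mathcal A)$ implies $v\in L(\mathcal A)$ for every map $\rho$, because this holds for permutations and for $\sigma$. Let $w\notin L(\mathcal A)$. By (P1) and (P2), $w$ extends to an infinite word $z$ with no accepted prefix. Let $T$ be the set of rows of $z$. Every word of arity $j$ whose rows are prefixes of traces in $T$ has the form $v^\rho$ for a prefix $v$ of $z$, and is therefore rejected. Hence $T\in[\![\mathcal A]\!]$, and $\mathrm{unzip}(w)$ is not bad. ∎

**Example 1.** Let $\Sigma=\{0,1,2\}$. Consider the words of arity $k$ in which some column contains a $2$ and all earlier columns contain a $1$. Their minimal DFA $\mathcal A$ has three states and meets the conditions of Lemma 1. The traces $0^{i-1}10^\omega$ for $1\le i<k$, together with $0^{k-1}20^\omega$, form a set outside $[\![\mathcal A]\!]$ whose proper subsets all lie in $[\![\mathcal A]\!]$. So the minimal arity is $k$, and $\mathcal A$ is canonical.

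### D. Queries

The learner knows $\Sigma$, but neither $n$ nor $k$. A *membership query* asks whether a set of equally long words is bad. An *equivalence query* asks whether a conjecture $\mathcal A$ satisfies $[\![\mathcal A]\!]=\mathbf S$. If it does not, the teacher returns one of the following:

1. a word accepted by $\mathcal A$ whose rows do not form a bad prefix;
2. a bad prefix of at most $k$ equally long words, no representation of which is accepted by $\mathcal A$.

This is the teacher of [2] without the requirement of minimal length. Note that the teacher may answer yes to a conjecture that is not canonical.

A learner that is polynomial in $k$ cannot write down $s^k$ transitions, so our conjectures are handed over in the compact form of Definition 2. As in [3], time bounds must hold at every moment of a run, with $m\ge2$ bounding the length of the counterexamples received so far.

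## III. Compact Automata for $k$-Safety Hyperproperties

### A. Symmetries of set-invariant languages

In this subsection and the next, $L\subseteq(\Sigma^k)^*$ is any set-invariant language accepted by a DFA with $n$ states, and $\lambda=\lfloor\log n\rfloor$.

For $j\le k$, let $L|_j$ consist of the words of arity $j$ whose padding lies in $L$. This language is set-invariant. It is accepted by a DFA with $n$ states, which pads each column before reading it. For words $w,w'$ of arity at most $k$, write $w\approx w'$ if their paddings are both in $L$ or both outside $L$. In particular, $\mathrm{unzip}(w)=\mathrm{unzip}(w')$ implies $w\approx w'$.

Let $\delta$ be the transition function of the minimal DFA of $L|_j$, and let $[w]$ be the state reached by $w$. For a permutation $\pi$, we have $w^\pi v\approx w\,v^{\pi^{-1}}$ for all $v$. Hence $[w]^\pi:=[w^\pi]$ is a well-defined right action of $\mathrm{Sym}(j)$ on the states. It preserves acceptance and satisfies
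$$\delta(q^\pi,a^\pi)=\delta(q,a)^\pi. \tag{1}$$
An orbit has at most $n$ states, so the stabilizer of each state has index at most $n$.

The next lemma is a weak, elementary relative of the classical results on subgroups of small index [7, Sec. 5.2].

**Lemma 2.** *Let $G$ be a subgroup of index $d$ in $\mathrm{Sym}(\Omega)$, with $\Omega$ finite. There is a set $X\subseteq\Omega$ with $|X|\le2\lfloor\log d\rfloor$ such that all ordered pairs of distinct points of $\Omega\setminus X$ lie in one $G$-orbit.*

*Proof.* We use induction on $d$. If $G$ has at most one orbit on ordered pairs of distinct points, take $X=\emptyset$. Otherwise, some pair $(x,y)$ has an orbit $O$ with $|O|\le|\Omega|(|\Omega|-1)/2$. The stabilizer of this pair has order $|G|/|O|$. Its index in $\mathrm{Sym}(\Omega\setminus\{x,y\})$ is therefore
$$\frac{(|\Omega|-2)!\,|O|}{|G|}\le \frac d2 .$$
Apply the induction hypothesis to this stabilizer, and add $x$ and $y$ to the resulting set. ∎

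### B. A gap in the number of states

**Definition 1 (Columnwise languages).** Two words of equal length are *similar* if, at each position, their columns contain the same set of letters. The language $L$ is *columnwise* if any two similar words of arity $k$ are both in $L$ or both outside $L$.

A *rearrangement* of a word is obtained by permuting the entries within each column, independently for different columns. We first show that, when the arity is large, some rearrangement makes two rows equal without affecting membership.

**Lemma 3.** *If $s+4\lambda<j\le k$, then every word $w$ of arity $j$ has a rearrangement $w'\approx w$ with two equal rows.*

*Proof.* The empty word already has equal rows. Let $w=a_1\cdots a_\ell$ with $\ell\ge1$, and let $q_p=[a_1\cdots a_p]$ for $0\le p\le\ell$. Lemma 2, applied to the stabilizer of $q_p$, gives a set $X_p$ of at most $2\lambda$ indices.

For $1\le p\le\ell$, more than $s$ indices lie outside $X_{p-1}\cup X_p$. Choose two of them, $x_p\ne y_p$, at which $a_p$ has the same letter. For $p<\ell$, both $(x_p,y_p)$ and $(x_{p+1},y_{p+1})$ avoid $X_p$. So there is a permutation $g_p$ with
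$$q_p^{g_p}=q_p,\qquad g_p(x_p)=x_{p+1},\qquad g_p(y_p)=y_{p+1}.$$
Put $\pi_1=\mathrm{id}$, $\pi_{p+1}=g_p\pi_p$, and $w'=a_1^{\pi_1}\cdots a_\ell^{\pi_\ell}$. We have $\pi_p(x_1)=x_p$ and $\pi_p(y_1)=y_p$, so the rows $x_1$ and $y_1$ of $w'$ are equal.

We claim that the first $p$ columns of $w'$ lead to $q_p^{\pi_p}$. This is clear for $p=1$. For the induction step, $q_p^{\pi_p}=q_p^{g_p\pi_p}=q_p^{\pi_{p+1}}$, and by (1) the next column leads from this state to $q_{p+1}^{\pi_{p+1}}$. The last state $q_\ell^{\pi_\ell}$ is accepting exactly when $q_\ell$ is. ∎

Deleting duplicate rows frees some of the $k$ coordinates. The next lemma uses free coordinates to show that *every* rearrangement preserves membership.

**Lemma 4.** *If $2\le j\le k-2\lambda$, then $w\approx w'$ for every word $w$ of arity $j$ and every rearrangement $w'$ of $w$.*

*Proof.* We show that $uv\approx u\,v^\tau$ for all words $u,v$ of arity $j$ and every transposition $\tau$. This suffices. By iteration the same holds for every permutation $\pi$, and a single column $a$ can then be permuted by $uav\approx u\,a^\pi v^\pi\approx u\,a^\pi v$.

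Let $x,y$ be the rows of $u$ at the two indices moved by $\tau$. For $\alpha\in\{0,1\}^{\lambda+1}$, let $u_\alpha$ consist of the other $j-2$ rows of $u$, followed by $\lambda+1$ pairs of rows. The $t$-th pair is $(x,y)$ if $\alpha_t=0$ and $(y,x)$ otherwise. Define $v_\alpha$ from $v$ in the same way. These words have arity $j+2\lambda\le k$. Writing $\bar\alpha$ for the bitwise complement, we have
$$\mathrm{unzip}(u_\alpha v_\beta)=\begin{cases}\mathrm{unzip}(uv)&\text{if }\beta=\alpha,\\ \mathrm{unzip}(u\,v^\tau)&\text{if }\beta=\bar\alpha,\\ \mathrm{unzip}(uv)\cup\mathrm{unzip}(u\,v^\tau)&\text{otherwise.}\end{cases}$$
Since $2^{\lambda+1}>n$, there are $\alpha\ne\alpha'$ such that $u_\alpha$ and $u_{\alpha'}$ reach the same state in the DFA for $L|_{j+2\lambda}$. If $\alpha'=\bar\alpha$, then
$$uv\approx u_\alpha v_\alpha\approx u_{\alpha'}v_\alpha\approx u\,v^\tau.$$
Otherwise $u_{\alpha'}v_\alpha$ and $u_{\alpha'}v_{\bar\alpha}$ have the same set of rows, and
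$$uv\approx u_\alpha v_\alpha\approx u_{\alpha'}v_\alpha\approx u_{\alpha'}v_{\bar\alpha}\approx u_\alpha v_{\bar\alpha}\approx u\,v^\tau. \qquad ∎$$

**Theorem 1 (Gap theorem).** *Let $L\subseteq(\Sigma^k)^*$ be set-invariant and accepted by a DFA with $n$ states. If $k\ge s+6\lfloor\log n\rfloor$, then $L$ is columnwise.*

*Proof.* The case $n=1$ is trivial. Let $\lambda\ge1$ and $j=s+4\lambda$. Lemma 4 then applies to the arities $j$ and $j-1$.

Take a word $w$ of arity $k$. By repeatedly applying Lemma 3 and deleting a duplicate row, we obtain a similar word $w'\approx w$ of arity $j$. It therefore suffices to prove that similar words of arity $j$ are related by $\approx$.

Let $z$ have arity $j-1$, and let $t\in\Sigma^{|z|}$ be such that each letter of $t$ occurs in the corresponding column of $z$. Write $(z;t)$ for $z$ with the row $t$ appended. Some rearrangement $z'$ of $z$ has $t$ as its first row. Lemma 4 and set-invariance give
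$$(z;t)\approx(z';t)\approx z'\approx z. \tag{2}$$

Now let $w$ have arity $j$. Suppose that its $p$-th column contains a letter $c$ at least twice and also contains a letter $c'\ne c$. Since $j>s$, every column contains a repeated letter. Rearrange $w$ so that the last entry of each column is a repeated letter, choosing $c$ in column $p$. The result has the form $(z;t)$ required in (2). If we replace the last entry of column $p$ by $c'$, it still has this form, with the same $z$. By (2) and Lemma 4, replacing one occurrence of $c$ by $c'$ in the $p$-th column of $w$ thus preserves membership.

Such replacements and permutations connect any two columns with the same set of letters. Indeed, as long as the multiplicities differ, we can replace a letter that occurs too often by one that occurs too rarely. Treating the columns one at a time completes the proof. ∎

### C. Canonical compact automata

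A column is *sorted* if its entries are nondecreasing. It is *reduced* if it is sorted and no letter other than its largest is repeated. For a column $a$, let $\mathrm{red}(a)$ be the unique reduced column of the same arity with the same set of letters. We apply $\mathrm{red}$ to words column by column. Padding keeps sorted columns sorted and reduced columns reduced.

**Definition 2 (Compact automata).** A *compact automaton* of arity $j$ is a DFA $\mathcal H$, with transition function $h$, over an alphabet $\Gamma$ of *actions*. It has one of two types.

- *Set type.* The actions are the reduced columns, and $\mathrm{code}(a)=\mathrm{red}(a)$ for $a\in\Sigma^j$.
- *Sorting type.* The actions are the sorted columns and $\tau_1,\dots,\tau_{j-1}$. If bubble sort turns $a$ into the sorted column $b$ by the exchanges $\tau_{i_1},\dots,\tau_{i_t}$, then $\mathrm{code}(a)=\tau_{i_1}\cdots\tau_{i_t}\,b\,\tau_{i_t}\cdots\tau_{i_1}$.

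The *expansion* $\widehat{\mathcal H}$ is the DFA over $\Sigma^j$ with the same states, initial state and accepting states, and with transitions $\hat h(q,a)=h(q,\mathrm{code}(a))$.

The code of a column has length at most $j^2$. We extend $\mathrm{code}$ to words by concatenation. Actions also operate on words of arity $j$: a column is appended, $u\cdot b=ub$, and a transposition exchanges two rows, $u\cdot\tau_i=u^{\tau_i}$. It follows that
$$u\cdot\mathrm{code}(w)=\begin{cases}u\,\mathrm{red}(w)&\text{for set type,}\\ uw&\text{for sorting type.}\end{cases} \tag{3}$$

**Definition 3 (Canonical compact automaton).** Let $\mathbf S$ be regular with minimal arity $k$. The compact automaton $\mathcal K(\mathbf S)$ has arity $k$. It is of set type if $L_k(\mathbf S)$ is columnwise, and of sorting type otherwise. It has the states, initial state and accepting states of the canonical automaton, and the transitions $h([u],\gamma)=[u\cdot\gamma]$. Its states are numbered in breadth-first order, for a fixed order on actions. We write $B$ for the number of columns among its actions.

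The transitions are well defined by Section III-A.

**Theorem 2.** *Two regular hyperproperties over $\Sigma$ are equal if and only if their canonical compact automata are identical. The expansion of $\mathcal K(\mathbf S)$ is the canonical automaton of $\mathbf S$. The table of $\mathcal K(\mathbf S)$ has at most $2nB$ entries, and $\mathcal K(\mathbf S)$ can be written with $O(nB\log(2n)+\log k)$ bits, where*
$$B\le\min\Big\{\tbinom{k+s-1}{k},\;\;4^sn^6,\;\;2^s+(s+6\log n)^{s-1}\Big\}. \tag{4}$$

*Proof.* By (3), the expansion moves from $[u]$ on $a$ to $[ua]$ for sorting type. For set type it moves to $[u\,\mathrm{red}(a)]$, which equals $[ua]$ because the language is columnwise. So the expansion is the canonical automaton. Consequently $\mathcal K(\mathbf S)$ determines $\mathbf S$, and by definition $\mathbf S$ determines $\mathcal K(\mathbf S)$.

There are $\binom{k+s-1}{k}$ sorted columns, which gives the first bound. This number exceeds $k$, so there are at most $2B$ actions. For set type, $B<2^s$. For sorting type, Theorem 1 gives $k+1\le s+6\log n$. Hence $B\le2^{k+s-1}\le4^sn^6$ and $B\le(k+1)^{s-1}\le(s+6\log n)^{s-1}$. ∎

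## IV. Learning Compact Automata

Fix a regular target $\mathbf S$. Write $L_j=L_j(\mathbf S)$, and let $\chi(w)\in\{0,1\}$ indicate whether $\mathrm{unzip}(w)$ is bad. The learner obtains $\chi$ from membership queries and stores the answers, so that no set is queried twice.

### A. $L^*_{\mathit{Sym}}$: A learner for compact automata

The learner keeps an arity $j$, a type, a set $R$ of *access words* and a set $E$ of *tests*. All these words have arity $j$, and $\Gamma$ denotes the actions of the current arity and type. The *signature* of a word $u$ is the vector $(\chi(ue))_{e\in E}$. Distinct access words will always have distinct signatures. Initially $j=1$, the type is set, and $R=E=\{\epsilon\}$.

To *close* $R$, the learner looks for $u\in R$ and $\gamma\in\Gamma$ such that no access word has the signature of $u\cdot\gamma$. It adds $u\cdot\gamma$ to $R$ and repeats until there is no such pair. A closed set $R$ defines a compact automaton $\mathcal H$ with state set $R$ and initial state $\epsilon$. A state $u$ is accepting if $\chi(u)=1$, and $h(u,\gamma)$ is the access word with the signature of $u\cdot\gamma$.

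**Definition 4 (Discrepancy).** A *discrepancy* is a triple $(u,x,e)\in R\times\Gamma^*\times E$ with $\chi((u\cdot x)\,e)\ne\chi(h(u,x)\,e)$.

The learner uses two procedures, which are described below. *Refine* turns a discrepancy into a new access word. *Check* tests whether a conjecture confirmed by the teacher accepts all of $L_j$.

**Algorithm $L^*_{\mathit{Sym}}$.** Repeat the following round.

1. Close $R$, build $\mathcal H$, and ask an equivalence query for $\widehat{\mathcal H}$.
2. If the teacher returns a bad prefix $C$ with $|C|>j$, set $j:=|C|$, pad all words in $R$ and $E$, and end the round.
3. If the teacher returns any other counterexample, let $w$ be the returned word, or a representation of arity $j$ of the returned bad prefix. Go to step 5.
4. If the teacher answers yes, call *Check*. If it succeeds, output $\mathcal H$, numbered in breadth-first order, and stop. If it returns a discrepancy, call *Refine* and end the round. If it returns a word $w$, go to step 5.
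5. If the type is set and $\chi(w)\ne\chi(\mathrm{red}(w))$, change the type to sorting. Otherwise call *Refine* on $(\epsilon,\mathrm{code}(w),\epsilon)$.

### B. Handling counterexamples

In step 5, the word $w$ lies in exactly one of $L_j$ and $L(\widehat{\mathcal H})$. Unless the type is changed, (3) gives $\chi(\epsilon\cdot\mathrm{code}(w))=\chi(w)$. The triple passed to *Refine* is therefore a discrepancy. We process it with the binary search of Rivest and Schapire [8].

**Lemma 5 (Refine).** *Given a discrepancy $(u,x,e)$, one can add one word to $R$ and one word to $E$ so that the signatures remain distinct. Finding these words takes $O(\log(2|x|))$ membership queries. The length of the new test is at most $|e|$ plus the number of columns in $x$.*

*Proof.* Let $x=\gamma_1\cdots\gamma_\ell$ and $u_i=h(u,\gamma_1\cdots\gamma_i)$, and put
$$f_i=\chi\big((u_i\cdot\gamma_{i+1}\cdots\gamma_\ell)\,e\big).$$
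Since $f_0\ne f_\ell$, binary search finds an $i$ with $f_{i-1}\ne f_i$.

Let $y=\gamma_{i+1}\cdots\gamma_\ell$. Let $\pi$ be the product of the transpositions in $y$, in their order, and let $v=\epsilon\cdot y$. Induction on $y$ shows that $z\cdot y=z^\pi v$ for every word $z$. With $e'=(ve)^{\pi^{-1}}$, set-invariance gives
$$\chi((z\cdot y)\,e)=\chi(ze')\quad\text{for all } z.$$
Thus $e'$ separates $u_{i-1}\cdot\gamma_i$ from $u_i$. These two words have the same signature on the old tests, so the old tests separate $u_{i-1}\cdot\gamma_i$ from all other access words. Add $u_{i-1}\cdot\gamma_i$ to $R$ and $e'$ to $E$. ∎

### C. Checking tightness and permutation-completeness

After a positive answer we know only that $L(\widehat{\mathcal H})\subseteq L_j$. Equality must be decided without enumerating $\Sigma^j$ or the maps $[j]\to[j]$. We first verify that the transpositions act consistently on the states, and then use this symmetry to test the conditions of Lemma 1.

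**Lemma 6 (Check).** *Suppose that $[\![\widehat{\mathcal H}]\!]=\mathbf S$. There is a procedure with one of three outcomes:*

- *it returns a discrepancy $(u,x,e)$, where $|x|\le6$ and $x$ contains at most one column;*
- *it returns a word in $L_j\setminus L(\widehat{\mathcal H})$ of length less than $|R|^2$;*
- *it succeeds, and then $L(\widehat{\mathcal H})=L_j$ and $h(\langle w\rangle,\gamma)=\langle w\cdot\gamma\rangle$ for all $w$ and $\gamma$, where $\langle w\rangle$ is the state of $\widehat{\mathcal H}$ after $w$.*

*It asks at most one new membership query. Its running time is $|\Gamma|$ times a polynomial in $j$, $s$ and the total size of $R$ and $E$.*

*Proof.* The procedure has three stages.

*Stage 1: permutations.* For sorting type, test whether $h(u,x)=h(u,y)$ for all $u\in R$ and all of the following pairs:

- $x$ is a Coxeter relator and $y=\epsilon$;
- $x=\tau_i b$ and $y=b\tau_i$, where $b$ is sorted and $b^{\tau_i}=b$.

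In each case $u\cdot x=u\cdot y$. If a test fails, choose $e\in E$ separating $h(u,x)$ from $h(u,y)$. One of $(u,x,e)$ and $(u,y,e)$ is a discrepancy, and one query tells us which. Return it.

Suppose all tests pass. By the first family of tests, the maps $h(\cdot,\tau_i)$ extend to a right action of $\mathrm{Sym}(j)$ on $R$, which we write $u*\pi$. This action fixes $\epsilon$, because $\epsilon\cdot\tau_i=\epsilon$. It preserves acceptance, because $\chi(u^{\tau_i})=\chi(u)$ and $\epsilon\in E$. We claim that
$$\hat h(u,a)=h(u*\pi,\,a^\pi)*\pi^{-1}\quad\text{whenever $a^\pi$ is sorted.} \tag{5}$$
This holds by definition for the permutation $\pi$ found by bubble sort. Any other choice has the form $\pi\rho$, where $\rho$ fixes $b=a^\pi$. Since $b$ is sorted, $\rho$ is a product of transpositions $\tau_i$ that fix $b$. The second family of tests therefore gives $h(u'*\rho,b)=h(u',b)*\rho$ for all $u'\in R$. So the right side of (5) is the same for $\pi$ and $\pi\rho$.

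If $\pi$ sorts $a$ and $\rho$ is any permutation, then $\rho^{-1}\pi$ sorts $a^\rho$. Hence (5) implies $\hat h(u*\rho,a^\rho)=\hat h(u,a)*\rho$, and by induction on $w$,
$$\langle w^\rho\rangle=\langle w\rangle*\rho. \tag{6}$$
For set type no tests are needed, and (6) holds for the trivial action. In both cases, $L(\widehat{\mathcal H})$ is closed under permutations of the rows.

*Stage 2: pairs of states.* We compute the set of all pairs $(\langle w\rangle,\langle w^\sigma\rangle)$, with a witness $w$ for each pair. Call a column *special* if its entries $3,\dots,j$ form a reduced column (for set type) or a sorted column (for sorting type). For $j\le2$, all columns are special. There are at most $s^2|\Gamma|$ special columns.

Start from $\epsilon$ and allow two kinds of moves: $w\mapsto wa$ for special $a$, and $w\mapsto w^{\tau_i}$ for $i\ge3$. The first changes a pair $(p,p')$ into $(\hat h(p,a),\hat h(p',a^\sigma))$. The second changes it into $(p*\tau_i,p'*\tau_i)$, by (6) and because $\tau_i$ commutes with $\sigma$. So a breadth-first search over pairs finds all pairs reachable by moves, with witnesses of length less than $|R|^2$.

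No pair is missed. For sorting type, any column can be appended by permuting the rows $3,\dots,j$, appending a special column, and undoing the permutation. For set type, reducing the entries $3,\dots,j$ of $a$ changes neither the set of letters of $a$ nor that of $a^\sigma$.

*Stage 3: the conditions of Lemma 1.* Property (P1) always holds for $L(\widehat{\mathcal H})$, because $\chi(u)=1$ implies $\chi(u\cdot\gamma)=1$ for every action $\gamma$. Property (P3) can be read off the computed pairs.

For (P2), go through the reachable states $u=\langle w\rangle$, which are the first components of the pairs. All successors of $u$ in $\widehat{\mathcal H}$ are accepting exactly when $h(u',b)$ is accepting for every $u'$ in the $*$-orbit of $u$ and every column $b\in\Gamma$. This is immediate for set type and follows from (5) for sorting type. The orbit is computed by a search along the $\tau_i$.

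If (P2) or (P3) fails, we have a rejected witness $w$ such that all words $wa$ are accepted or $w^\sigma$ is accepted. Since $L(\widehat{\mathcal H})\subseteq L_j$ and $L_j$ satisfies (P2) and (P3), we get $w\in L_j$. Return $w$.

Otherwise the procedure succeeds, and Lemma 1 gives $L(\widehat{\mathcal H})=L_j$. The identity $h(\langle w\rangle,\gamma)=\langle w\cdot\gamma\rangle$ follows from (6) for transpositions, and from $\mathrm{code}(b)=b$ for columns $b\in\Gamma$.

Each stage uses $|\Gamma|\cdot\mathrm{poly}(|R|,j,s)$ table lookups, which gives the time bound. ∎

### D. Termination of $L^*_{\mathit{Sym}}$

**Lemma 7.** *Throughout a run, $j\le k$ and $|E|\le|R|\le n$. The type is sorting only if $L_k$ is not columnwise, and $|\Gamma|\le2B$.*

*Proof.* The arity is raised only to the size of a returned bad prefix, so $j\le k$. Closing and *Refine* keep the signatures distinct, and padding does not change them. The access words thus reach distinct states in any DFA for $L_j=L_k|_j$, so $|R|\le n$. Every new test comes with a new access word.

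The type changes only when $\chi(w)\ne\chi(\mathrm{red}(w))$. The paddings of these two words show that $L_k$ is not columnwise. Hence padding maps the columns in $\Gamma$ injectively to columns among the actions of $\mathcal K(\mathbf S)$. Transpositions occur only for sorting type, where $k\le B$. ∎

**Theorem 3.** *$L^*_{\mathit{Sym}}$ stops after at most $n+k$ equivalence queries and outputs $\mathcal K(\mathbf S)$.*

*Proof.* Each round except the last raises the arity, changes the type, or calls *Refine*. By Lemma 7, these events occur at most $k-1$ times, once, and $n-1$ times, respectively.

In the last round, $\widehat{\mathcal H}$ is a bad-prefix automaton for $\mathbf S$, so $j=k$. By Lemma 6 it accepts $L_k$. It has at most $n$ states and is therefore the canonical automaton. If the type is set, then $L_k=L(\widehat{\mathcal H})$ is columnwise. If the type is sorting, then $L_k$ is not columnwise by Lemma 7. So the type agrees with Definition 3, and the transitions agree by Lemma 6. ∎

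**Remark 1.** A bound of $n$ equivalence queries is stated for $L^*_{\mathit{Hyper}}$ in [2]. That count omits queries whose only effect is to raise the arity. In Example 1, where $n=3$, a teacher can make either learner raise the arity one step at a time.

### E. Complexity of $L^*_{\mathit{Sym}}$

**Theorem 4 (Learning canonical compact automata).** *Let $\mathbf S$ be a regular hyperproperty over $s$ letters, with minimal arity $k$ and a canonical automaton of $n$ states. With the teacher of Section II-D, $L^*_{\mathit{Sym}}$ learns $\mathcal K(\mathbf S)$ using at most $n+k$ equivalence queries, $O(Bn^2+n\log m)$ membership queries, and time $B\cdot\mathrm{poly}(n,k,s,m)$, where $B$ satisfies (4). In particular, the time is at most*
$$\min\Big\{\tbinom{k+s-1}{k},\,4^s\Big\}\cdot\mathrm{poly}(n,k,s,m),$$
*for a polynomial whose degree is an absolute constant.*

*Proof.* Correctness and the number of equivalence queries are given by Theorem 3.

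Signatures require $\chi$ on the words $ue$, $ube$ and $u^{\tau_i}e$, with $u\in R$, $e\in E$ and $b,\tau_i\in\Gamma$. Padding a word of one of the first two forms to arity $k$ gives a word of the same form for the final $R$, $E$ and $\Gamma$, with the same set of rows. Over the whole run, these words account for at most $n^2(B+1)$ different sets.

For the third form, fix $u$, $e$ and $i$, identifying words with their paddings. Once $j\ge i+2$, the transposition $\tau_i$ does not move the last row, so further padding does not change $\mathrm{unzip}(u^{\tau_i}e)$. This gives at most $2kn^2$ sets. They occur only for sorting type, where $k\le B$.

*Refine* is called fewer than $n$ times. Its argument $x$ has length at most $\max\{m,n^2\}$ for set type, and at most $6k^2\max\{m,n^2\}$ for sorting type. Using $k\le B$ again in the second case, these calls cost $O(n\log(mnB))$ queries. Step 5 and *Check* add $O(n)$ queries. This proves the bound on membership queries.

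A new access word is at most one column longer than an old one, so access words have length less than $n$. By Lemmas 5 and 6, tests have length at most $\max\{m,n^2\}+n$. Since $|\Gamma|\le2B$, each of the at most $n+k$ rounds takes time $B\cdot\mathrm{poly}(n,k,s,m)$, if tables and stored answers are kept in tries. The last claim follows from (4), after absorbing $n^6$ into the polynomial. ∎

## V. Learning from Lasso Counterexamples

The teacher of Section II-D must respect the minimal arity of the target. This requirement can be dropped when violations are reported as ultimately periodic traces.

**Definition 5 (Lasso teacher).** A *lasso teacher* answers like the teacher of Section II-D, except for counterexamples of the second kind. In their place it returns words $y$ and $z\ne\epsilon$ of some common arity $r$ such that the rows of $yz^\omega$ form a set $T\in[\![\mathcal A]\!]\setminus\mathbf S$. No minimality is required. The parameter $m$ now also bounds $r$, $|y|$ and $|z|$.

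**Lemma 8.** *Let $T$ be the set of rows of $yz^\omega$, and let $N\ge n$. A subset $T'\subseteq T$ lies outside $\mathbf S$ if and only if its prefixes of length $|y|+N|z|$ form a bad prefix.*

*Proof.* If the prefixes are bad, then $T'\notin\mathbf S$. Conversely, let $T'\notin\mathbf S$. Then $k$ traces of $T'$, possibly with repetitions, are the rows of a word $y'z'^{\,\omega}$ that has a prefix in $L_k$, where $|y'|=|y|$ and $|z'|=|z|$. By (P1), $y'z'^{\,i}\in L_k$ for some $i$. Every state of the form $[y'z'^{\,i}]$ is already reached for some $i<n$. Applying (P1) again gives $y'z'^{\,N}\in L_k$. ∎

**Theorem 5.** *With a lasso teacher, $\mathcal K(\mathbf S)$ can be learned in time $4^s\cdot\mathrm{poly}(n,k,s,m)$ for every regular hyperproperty $\mathbf S$.*

*Proof.* Run $L^*_{\mathit{Sym}}$ afresh for $N=1,2,4,\dots$. When a lasso is returned, cut its rows to length $|y|+N|z|$. This does not identify distinct traces. Abort the run if the resulting set is not bad. Otherwise delete words as long as the set stays bad, and pass the remaining set $C$ to the learner. The conjecture $\mathcal A$ accepts no representation of $C$, because $C\le T\in[\![\mathcal A]\!]$. Also abort as soon as $|R|>N$, or the type is sorting and $j\ge s+6\lfloor\log N\rfloor$.

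Suppose $N\ge n$. By Lemma 8, each $C$ corresponds to an inclusion-minimal set outside $\mathbf S$, so $|C|\le k$. The run is thus a run with a teacher as in Section II-D. By Lemmas 7 and 8 and Theorem 1 it is not aborted, and it outputs $\mathcal K(\mathbf S)$.

Suppose $N<n$. The arity may now exceed $k$, but Lemmas 5 and 6 do not assume $j\le k$. An output would give a DFA with at most $N$ states for some $L_j$ with $j\ge k$. Padding would turn it into such a DFA for $L_k$, contradicting $N<n$. So the run produces no output.

In every run, the arity is at most $m$, there are at most $N+m+1$ rounds, and counterexamples have length at most $(N+1)m$. By the abort rule, $\Gamma$ contains at most $4^sN^6$ columns. The time analysis of Theorem 4 applies with these values, and only values $N<2n$ are tried. ∎

## VI. Limits of Learnability

We finish by showing that the sorted columns in our bounds cannot be avoided. Once an automaton has verified that its $k$ traces are distinct, it may react to each multiset of letters in its own way. This verification takes one state if $k\le s$, and fewer than $2^k$ states in general.

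The passage from independent bits to a query bound follows the idea of the VC-dimension bound of Maass and Turán [9]. We give a direct proof that fits our queries.

**Theorem 6.** *Let $n\ge8$ and $1\le k\le\max\{s,\log n-2\}$, and put*
$$D=\lfloor n/4\rfloor\,\big(\lfloor\log n\rfloor-2\big)\Big(\tbinom{k+s-1}{k}-1\Big).$$
*There are $2^D-1$ regular hyperproperties of minimal arity $k$ whose canonical automata have at most $n$ states, such that the following holds.*

1. *Every binary encoding needs at least $D-1$ bits for one of them.*
2. *Every deterministic learner in the model of Section II-D asks at least $D/5-1$ queries for one of them. The teacher can enforce this with counterexamples that have minimal length and, during these queries, length at most $n$.*

*Proof.* Let $0,1\in\Sigma$, and let $\mathbf 0,\mathbf 1$ be the corresponding constant columns. Put $N=\lfloor n/4\rfloor$ and $d=\lfloor\log n\rfloor-2$.

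*The family.* If $k\le s$, a *guard* is a single column with $k$ distinct letters. Otherwise, a guard is a $k\times k$ permutation matrix. In both cases guards have $k$ distinct rows, and the set of guards is closed under permutations of the rows. Reading a guard takes one state in the first case. In the second it takes $2^k-1$ states, which record the rows that have shown their $1$. Both numbers are at most $n/4$.

Let $f$ assign a string $f(i,b)\in\{0,1\}^d$ to each $i\in[N]$ and each sorted column $b\ne\mathbf 0$. Thus $f$ consists of $D$ bits. The DFA $\mathcal A_f$ reads a guard, enters a state $p_1$, and continues as follows.

- From $p_i$ with $i<N$, the column $\mathbf 0$ leads to $p_{i+1}$.
- From $p_i$, a column $a\ne\mathbf 0$ with sorted version $b$ leads to the state $f(i,b)$.
- From a bit string of length at least two, the column $\mathbf 0$ deletes the first bit.
- From a bit string that starts with $1$, every column other than $\mathbf 0$ leads to an accepting sink.

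All other transitions, including those that fail the guard, lead to a rejecting sink. Only the accepting sink is accepting. There are at most $n/4+N+(2^{d+1}-2)+2\le n$ states. Let $\mathbf S_f=[\![\mathcal A_f]\!]$.

A set $U$ of equally long words is bad for $\mathbf S_f$ if and only if $\mathcal A_f$ accepts a word with rows in $U$. Indeed, if there is no such word, then $U0^\omega\in\mathbf S_f$, because $\mathbf 0$ never leads from a rejecting state to an accepting one. Accepted words have $k$ distinct rows and remain accepted when the rows are permuted. Hence $L_k(\mathbf S_f)=L(\mathcal A_f)$.

Fix a guard $g$. The *probe* $g\,\mathbf 0^{i-1}\,b\,\mathbf 0^{t-1}\,\mathbf 1$ has length at most $n$, and it is accepted exactly when the $t$-th bit of $f(i,b)$ is $1$. So the $\mathbf S_f$ are pairwise distinct. For $f\ne0$, some set lies outside $\mathbf S_f$ but no set of fewer than $k$ traces does, so the minimal arity is $k$. These $2^D-1$ hyperproperties form the family, and counting gives the first claim.

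*The teacher.* Number the bits of $f$ so that their probes $x_1,\dots,x_D$ have nondecreasing length. By the description of bad sets above, the badness of a set of words of length $\ell$ depends only on bits whose probes have length at most $\ell$.

Say that an automaton *predicts* $1$ for bit $i$ if it accepts a representation of $\mathrm{unzip}(x_i)$, and $0$ otherwise. Given a conjecture, let $i$ be the first bit that it predicts wrongly. Then $\mathrm{unzip}(x_i)$, or an accepted representation of it, is a counterexample. The teacher returns it unless a shorter counterexample exists, in which case it returns a shortest one. Ties are broken by a fixed order. All bits before $i$ are predicted correctly, so this answer is determined by the conjecture and $i$.

*Counting runs.* Follow a run until the learner first produces, as a conjecture or as its output, an automaton that predicts all bits correctly. Suppose that at most $q$ queries precede this moment for every $f\ne0$. Record the answers to the membership queries, padded to $q$ bits. Also record the set $I$ of those indices $i$ of first wrong predictions that exceed all earlier such indices.

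These data determine $f$. To see this, simulate the learner, keeping track of the bits up to the last element of $I$ used so far. If a produced automaton is wrong on a known bit, its index $i$ is known. If not, and $I$ has unused elements, then $i$ is the least of them, and the automaton reveals all bits up to $i$. In both cases the teacher's answer is determined. In the remaining case the automaton predicts all of $f$ correctly. Since $|I|\le q$,
$$2^D-1\le2^q\sum_{t\le q}\binom Dt\le4^q\sum_{t=0}^{D}\binom Dt2^{-t}=4^q(3/2)^D .$$
Hence $q\ge(D\log(4/3)-1)/2\ge D/5-1$. ∎

In the parameter range of Theorem 6, the worst-case size of $\mathcal K(\mathbf S)$ given by Theorem 2 is therefore optimal up to a constant factor among all representations.

**Corollary 1.** *For $k\le s$, deterministic learning in the model of Section II-D takes $\Omega\big(\binom{k+s-1}{k}\big)$ queries, even for targets with at most eight states. No deterministic learner in this model runs in time $c^s\cdot\mathrm{poly}(n,k,s,m)$ for a constant $c<4$.*

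*Proof.* Apply Theorem 6 with $n=8$. For the second claim take $k=s$, and use $\binom{2s-1}{s}\ge4^s/(4\sqrt s)$ and $m\le8$. ∎

**Remark 2.** For $k\ge3$, the columns $(0,\dots,0,1)$ and $(0,1,\dots,1)$ are distinct and have the same set of letters. If $f$ distinguishes them, then $L_k(\mathbf S_f)$ is not columnwise. The threshold in Theorem 1 is thus optimal up to a constant factor.

## VII. Related Work

Hyperproperties and $k$-safety were introduced by Clarkson and Schneider [1], and tight bad-prefix automata for trace properties by Kupferman and Vardi [10]. The closest work is that of Finkbeiner, Haas and Torfah [2]. The canonical automaton, the query model, and the use of padding to raise the arity during learning all come from their paper. Bonakdarpour and Sheinvald [4] develop canonical forms and learners for universal and existential finite-word hyperautomata. Their targets need not be safety properties, and our learning theorems do not cover that generality. Both papers work over the full alphabet of $k$-tuples. To our knowledge, no learner polynomial in $k$ was known for regular $k$-safety hyperproperties, even over two letters. Mining hyperproperties from observed executions [11] addresses a different, passive problem.

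Describing an automaton up to a group action is the basic idea of nominal automata [12] and of their learning algorithms [13]. There the group renames data values, whereas here it permutes the traces. Learners for symbolic automata [14] handle large alphabets by assuming a learner for the transition predicates. Our bounds instead derive the needed structure from set-invariance. The principle that a small symmetric object can single out only a few coordinates is familiar from permutation groups [7] and from the support theorem for symmetric circuits [15]. Lemma 3 applies it along a run, and Theorem 1 combines it with the freedom to duplicate traces. The learner builds on the observation tables of Angluin [3] and the counterexample analysis of Rivest and Schapire [8].

## VIII. Conclusion

We have shown that a canonical bad-prefix automaton either is columnwise or has exponentially many states in $k-s$. This gap leads to a compact canonical representation of regular $k$-safety hyperproperties. Over every fixed alphabet, the representation can be learned in polynomial time, from bad prefixes of at most $k$ traces or from arbitrary lasso counterexamples. For growing alphabets the additional factor is at most $4^s$, and the base is optimal for deterministic learners.

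Two questions remain open. The first is the best constant in the threshold $s+6\log n$. The second is whether a learner can be polynomial in the number of transitions counted up to permutations of the traces, which can be much smaller than the number of states.

## References

[1] M. R. Clarkson and F. B. Schneider, "Hyperproperties," *Journal of Computer Security*, vol. 18, no. 6, 2010.

[2] B. Finkbeiner, L. Haas, and H. Torfah, "Canonical representations of $k$-safety hyperproperties," in *Proc. CSF*, 2019. arXiv:2012.14586.

[3] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, 1987.

[4] B. Bonakdarpour and S. Sheinvald, "Automata for hyperlanguages," arXiv:2002.09877, 2020.

[5] A. Björner and F. Brenti, *Combinatorics of Coxeter Groups*. Springer, 2005.

[6] O. Ganyushkin and V. Mazorchuk, *Classical Finite Transformation Semigroups*. Springer, 2009.

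[7] J. D. Dixon and B. Mortimer, *Permutation Groups*. Springer, 1996.

[8] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Information and Computation*, vol. 103, no. 2, 1993.

[9] W. Maass and G. Turán, "Lower bound methods and separation results for on-line learning models," *Machine Learning*, vol. 9, 1992.

[10] O. Kupferman and M. Y. Vardi, "Model checking of safety properties," *Formal Methods in System Design*, vol. 19, no. 3, 2001.

[11] E. Bartocci, C. Mateis, E. Nesterini, and D. Ničković, "Mining hyperproperties using temporal logics," *ACM Transactions on Embedded Computing Systems*, vol. 22, no. 5s, 2023.

[12] M. Bojańczyk, B. Klin, and S. Lasota, "Automata theory in nominal sets," *Logical Methods in Computer Science*, vol. 10, no. 3, 2014.

[13] J. Moerman, M. Sammartino, A. Silva, B. Klin, and M. Szynwelski, "Learning nominal automata," in *Proc. POPL*, 2017.

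[14] G. Argyros and L. D'Antoni, "The learnability of symbolic automata," in *Proc. CAV*, 2018.

[15] M. Anderson and A. Dawar, "On symmetric circuits and fixed-point logics," *Theory of Computing Systems*, vol. 60, no. 3, 2017.
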